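# Towards Optimal Rayleigh Quotient Subgraph Selection: Matching Algorithms and Hardness at Two Hops

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph anomaly detection (GAD) methods such as APF (Liu et al., 2026a) summarize each node by a 2-hop subgraph with a large Rayleigh Quotient. The existing sampler optimizes over a rooted tree, which omits two things: (1) edges between branches and (2) the choice among several routes to a second-hop node. In this paper, we study how far this step can be improved in polynomial time, in the worst case, when the quotient is maximized over all subgraphs of radius two around the node. The tree sampler can lose a factor linear in the number of nodes. If each second-hop node has at most $\Delta$ first-hop neighbors, we achieve the ratio $\log_4\Delta+O(\log\log\Delta)$. We prove that the ratio $(1-\varepsilon)\log_4\Delta$ is NP-hard for all sufficiently large $\Delta$, even with positive scalar features. If instead the squared feature norms differ by at most a factor $\kappa$, we achieve the ratio $1+\kappa$. This is optimal under the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$.

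## 1 Introduction

Graph anomaly detection (GAD) looks for the few nodes whose attributes or connections are unusual. Labels are expensive, so label-free indicators are valuable. A prominent one is the Rayleigh Quotient, which measures how strongly features vary across edges (Tang et al., 2022; Dong et al., 2024).

APF (Liu et al., 2026a) builds its pre-training on this indicator. It assigns every node a 2-hop subgraph intended to maximize the quotient, and its ablations favor this subgraph over the full neighborhood. The selection is made by MRQSampler (Lin et al., 2024). Lin et al. take the best induced subgraph as their goal, remark that similar selection problems are considered NP-hard, and solve the problem exactly on a rooted tree. To our knowledge, neither an approximation guarantee nor a hardness proof was available beyond trees.

Passing to a tree hides two effects. **(1) Cross edges** between branches may carry almost all the feature variation. **(2) Shared parents** allow one first-hop node to attach many second-hop nodes while entering the denominator only once. These effects raise a question: *How close to the best 2-hop subgraph can any efficient sampler come?*

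**Present Work.** We formalize the problem over subgraphs of radius two and give matching worst-case bounds for two parameters, each taken separately.

The first is the codegree $\Delta$, the largest number of first-hop neighbors of a second-hop node. For $\Delta=1$ we solve the problem exactly, whereas the tree sampler can lose a factor above $n-6$ on $n$ nodes. For $\Delta=2$ the problem is NP-hard. As $\Delta$ grows, with feature norms unrestricted, the best polynomial-time ratio is
$$(1+o(1))\log_4\Delta\qquad\text{unless }\mathrm P=\mathrm{NP}.$$

The second is the ratio $\kappa$ between the largest and smallest squared feature norms. With signed features and unrestricted codegree, the best ratio is $1+\kappa$, assuming the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$. Under these assumptions, the threshold for unit-norm features is exactly $2$.

## 2 Preliminary

This section fixes the problem. Appendix A states the published tools that we use, and Appendix B discusses earlier work.

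**Rayleigh Quotient.** Let $\mathcal G=(\mathcal V,\mathcal E,\boldsymbol X)$ be a simple undirected graph with $n$ nodes and features $\boldsymbol x_v\in\mathbb Q^d$. A node has *mass* $m_v=\|\boldsymbol x_v\|^2$, and an edge has *energy* $e_{uv}=\|\boldsymbol x_u-\boldsymbol x_v\|^2$. For $S\subseteq\mathcal V$, let $m(S)$ be its total mass and $e(S)$ the total energy of its induced edges. Then
$$RQ(S)=\frac{e(S)}{m(S)},$$
with $0/0=0$. For $d=1$ this is $\boldsymbol x^\top\boldsymbol L\boldsymbol x/\boldsymbol x^\top\boldsymbol x$, where $\boldsymbol L$ is the Laplacian of the induced subgraph. We will use
$$e_{uv}\le 2(m_u+m_v).\tag{1}$$

**2-Hop Subgraphs.** Fix a root $r$. Let $\mathcal V_1$ and $\mathcal V_2$ be the nodes at distance one and two from $r$, and discard all farther nodes. The *parents* $P(v)$ of $v\in\mathcal V_2$ are its neighbors in $\mathcal V_1$.

**Definition 1.** A set $S$ is *admissible* if $r\in S$ and every node of $S\cap\mathcal V_2$ has a parent in $S$. We write $\mathrm{OPT}$ for the maximum of $RQ(S)$ over admissible sets.

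Equivalently, every node of $S$ can reach $r$ in two rounds of message passing inside $S$. Non-induced subgraphs give the same optimum, since removing edges cannot increase the quotient. An algorithm has *ratio* $\alpha$ if it always returns an admissible set with $RQ(S)\ge\mathrm{OPT}/\alpha$.

**Codegree and Balance.** The *codegree* is $\Delta=\max_{v\in\mathcal V_2}|P(v)|$. We set $\Delta=1$ when $\mathcal V_2$ is empty, so this case includes 1-hop selection. Features are *$\kappa$-balanced* if they are nonzero and $\max_v m_v\le\kappa\min_v m_v$.

## 3 Methodology

We first describe the algorithms and then state the lower bounds that match them.

### 3.1 Cross-Edge-Aware Relaxation

**Loss of the Tree Sampler.** MRQSampler maximizes the quotient over rooted subtrees of the depth-two tree at $r$, counting tree edges only. The following example shows the cost of this restriction.

**Lemma 1.** *For every odd $n\ge5$ there is an instance with $\Delta=1$ and features in $\{1,2,3\}$ such that $\mathrm{OPT}>(n-6)/5$, while the node set of every optimal rooted subtree has $RQ\le1/5$.*

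*Proof.* Give the root feature $2$ and two neighbors $p,p'$ with features $1,3$. Give each neighbor $k=(n-3)/2$ children that copy its feature. Join every child of $p$ to every child of $p'$.

In the tree, a child adds mass and no energy, so an optimal subtree contains no child. This remains true if the tree repeats $r$ at depth two. Every admissible subset of $\{r,p,p'\}$ has quotient at most $1/5$. The whole graph has quotient
$$\frac{4k^2+2}{10k+14}>\frac{2k-3}{5}=\frac{n-6}{5}.\qquad\square$$

**Linear Program.** To count cross edges, we add root and parent constraints to the densest-subgraph program of Charikar (2000):
$$\mathrm{LP}=\max\sum_{uv\in\mathcal E}e_{uv}z_{uv}\quad\text{subject to}\quad
\begin{cases}\sum_v m_vy_v\le1,\\ 0\le z_{uv}\le\min(y_u,y_v),\\ 0\le y_v\le y_r,\\ y_v\le\sum_{p\in P(v)}y_p\quad(v\in\mathcal V_2).\end{cases}\tag{2}$$
The objective is bounded by (1). An admissible set of positive mass gives the feasible point $y=\boldsymbol 1_S/m(S)$, $z_{uv}=\min(y_u,y_v)$. Hence $\mathrm{LP}\ge\mathrm{OPT}$.

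### 3.2 Scale-Adaptive Rounding

**Sampling Parents.** Let $\Delta\ge2$, put $\gamma=1/\lceil\ln\Delta\rceil$, and fix an optimal solution of (2). For each scale $s>0$ define a random set $S_s$. It is empty if $sy_r<\gamma$. Otherwise it contains:

1. the root;
2. each $p\in\mathcal V_1$ with $sy_p\ge\gamma/\Delta$, independently with probability $\min(1,sy_p)$;
3. each $v\in\mathcal V_2$ with $sy_v\ge\gamma$ that has a selected parent.

**Optimization.** Among the scales that are integer powers of $1+\gamma$, choose the one maximizing $\mathbb E\,e(S_s)/\mathbb E\,m(S_s)$. Then fix the random choices by conditional expectations. When $\Delta=1$ or the features are balanced, simpler roundings apply.

**Theorem 1.** *For features of any dimension, there are deterministic polynomial-time algorithms with the following ratios:*

- *(a) $1$, when $\Delta=1$;*
- *(b) $\log_4\Delta+O(\log\log\Delta)$, as $\Delta\to\infty$;*
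- *(c) $1+\kappa$, when the features are $\kappa$-balanced.*

The proof is in Appendix D.

### 3.3 Theoretical Insights

We now show that these guarantees mark the limit of efficient selection.

**Theorem 2.** *The following hold even for positive scalar features.*

- *(a) Computing $\mathrm{OPT}$ is NP-hard when $\Delta=2$.*
- *(b) For every $\varepsilon>0$ and every sufficiently large constant $\Delta$, achieving ratio $(1-\varepsilon)\log_4\Delta$ on instances of codegree at most $\Delta$ is NP-hard.*

Appendix E contains the proof. The base $4$ comes from the identity
$$\int_0^\infty\frac{(1-e^{-t})^2}{t^2}\,dt=2\int_0^\infty\frac{e^{-t}-e^{-2t}}{t}\,dt=\ln4,\tag{3}$$
which follows from integration by parts and Frullani's formula. A cross edge counts only when both endpoints have a selected parent. If parents are sampled with total intensity $t$ at each endpoint, this has probability about $(1-e^{-t})^2$.

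Averaged over scales, the algorithm collects a factor $\ln4$ in energy and pays a factor $\ln\Delta$ in mass. In the hard instances, a planted solution earns at every scale and collects about $\ln\Delta$. When there is no planted solution, every solution collects at most about $\ln4$.

Those instances have very unequal feature norms. Normalization makes a constant ratio possible, but a barrier remains.

**Theorem 3.** *Assume the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$. For all constants $\kappa\ge1$ and $\varepsilon>0$, no polynomial-time algorithm has ratio $1+\kappa-\varepsilon$ on all instances with $\kappa$-balanced signed scalar features. For $\kappa=1$ this holds with features in $\{-1,+1\}$.*

The proof is in Appendix F.

## 4 Comparison and Analyses

**Guarantees and Barriers.** Table 1 collects the results.

*Table 1: Worst-case ratios. Every barrier assumes $\mathrm P\ne\mathrm{NP}$.*

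| Setting | Ratio achieved | Ratio ruled out |
|---|---|---|
| 1 hop, or $\Delta=1$ | $1$ | – |
| $\Delta=2$ | $O(1)$ | $1$ |
| Large $\Delta$ | $\log_4\Delta+O(\log\log\Delta)$ | $(1-\varepsilon)\log_4\Delta$ |
| $\kappa$-balanced | $1+\kappa$ | $1+\kappa-\varepsilon$, under the Small-Set Expansion Hypothesis |

**One Hop versus Two.** APF uses 1-hop subgraphs on three of its ten datasets to save time. The two choices also differ in complexity. One hop can be optimized exactly, with all cross edges counted. Two hops admit an $O(\log n)$ ratio, but no constant ratio unless $\mathrm P=\mathrm{NP}$.

**The Block Model of APF.** Liu et al. (2026a) analyze Gaussian features with covariance $\boldsymbol I/d$, means of norm at most one, and $n\le\mathrm{poly}(d)$. By Gaussian and chi-square tail bounds, all masses then lie in $[1-o(1),2+o(1)]$ with high probability. Theorem 1(c) therefore gives ratio $3+o(1)$ at every root in their model.

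## 5 Conclusion

Rayleigh Quotient selection over subgraphs of radius two can be improved from a worst-case loss linear in $n$ to about $\log_4\Delta$, or to $1+\kappa$ for balanced features. Unless $\mathrm P=\mathrm{NP}$, the first ratio has the optimal leading constant. If the Small-Set Expansion Hypothesis also holds, the second ratio is optimal.

## A Detailed Preliminaries

**2-to-1 Games.** A game consists of disjoint vertex sets $U,V$ and a rational distribution on constraints $(u,v,\pi)$. Here $u\in U$, $v\in V$, and every fiber of $\pi:[2R]\to[R]$ has size two. A labeling satisfies the constraint if $\pi$ maps the label of $u$ to the label of $v$. The value is the largest probability of satisfaction over all labelings.

**Fact 1** (Dinur et al., 2018; Khot et al., 2023). *For every $\delta>0$ there is $R$ such that distinguishing games of value at least $1-\delta$ from games of value at most $\delta$ is NP-hard.*

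**Noise and Influences.** Give $[q]^N$ the uniform measure. The operator $T_\rho$ keeps each coordinate with probability $\rho$ and otherwise resamples it.

Expand $f:[q]^N\to[0,1]$ in a product orthonormal basis containing the constant function. The influence $I_i^{\le D}(f)$ is the sum of the squared coefficients of the basis functions that involve coordinate $i$ and at most $D$ coordinates in all. Thus $\sum_iI_i^{\le D}(f)\le D$.

**Fact 2.** *For every $q$, $\rho\in(0,1)$ and $\zeta>0$, there are $D$ and $\tau>0$ with the following property, for every $N$. If $f,g:[q]^N\to[0,1]$ satisfy $\min(I_i^{\le D}(f),I_i^{\le D}(g))<\tau$ for all $i$, then*
$$\langle f,T_\rho g\rangle\le(\mathbb Ef\cdot\mathbb Eg)^{1/(1+\rho)}+\zeta.$$

Theorem 3.1 of Dinur et al. (2009) gives this with the first term replaced by the probability that two $\rho$-correlated Gaussians lie in lower half-lines of measures $\mathbb Ef$ and $\mathbb Eg$. Gaussian hypercontractivity (Nelson, 1973) bounds that probability by the product of the $L^{1+\rho}$ norms of the two indicators, which is the displayed term.

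**Small-Set Expansion Hypothesis** (Raghavendra & Steurer, 2010). Represent a regular weighted graph on $n$ vertices by its rational symmetric stochastic matrix $\boldsymbol W$. The hypothesis states that for every $\eta>0$ there is $\delta>0$ for which the following cases are NP-hard to distinguish, where $s=\delta n$ is an integer.

- *Yes:* some set $T$ of size $s$ has $\boldsymbol 1_T^\top\boldsymbol W\boldsymbol 1_T\ge(1-\eta)s$.
- *No:* every set $T$ of size $s$ has $\boldsymbol 1_T^\top\boldsymbol W\boldsymbol 1_T\le\eta s$.

## B Related Works

### B.1 Graph Anomaly Detection

BWGNN (Tang et al., 2022) relates anomalies to high-frequency energy, and RQGNN (Dong et al., 2024) uses the quotient for graph-level detection. UniGAD (Lin et al., 2024) is the closest work to ours. Its sampler is optimal for its tree objective, which Lemma 1 does not contradict. APF (Liu et al., 2026a) uses the sampler for pre-training, and SAGAD (Liu et al., 2026b) uses it to guide fusion.

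### B.2 Dense Subgraphs and Hardness of Approximation

Unconstrained densest subgraph is solvable by flows (Goldberg, 1984) or by level sets of a linear program (Charikar, 2000). Theorems 1(a) and 1(c) are short adaptations of the latter. Grouping fractional values by scale is an established way to obtain logarithmic ratios for density problems, including problems with pairs of sets as demands (Chekuri et al., 2011). Theorem 1(b) refines this idea to reach the optimal constant.

Combining many scales to force a logarithmic gap is familiar from Unique Coverage (Demaine et al., 2008; Guruswami & Lee, 2017). The latter work determines the threshold for bounded set size up to a constant factor. Our decoding by influences follows Dinur et al. (2009). We add a test whose soundness matches (3), and an embedding in which both node and edge weights arise from one scalar signal.

A threshold of $2$ is known for Densest At-Least-$k$-Subgraph under the Small-Set Expansion Hypothesis (Manurangsi, 2018), and under a hypothesis on Densest $k$-Subgraph (Laekhanukit et al., 2026). Our problem has no size constraint, so Theorem 3 instead couples many expansion instances through shared parents. Its proof also uses two standard devices: inner-product graphs (Chor & Goldreich, 1988) and repeated removal of small dense sets.

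## C Limitations

The results concern the selection objective. They do not show that a larger quotient improves detection, and we report no experiments. Solving a linear program at every root costs much more than running MRQSampler.

Definition 1 is our formalization of a 2-hop subgraph. Requiring only connectivity within the 2-hop neighborhood would allow long paths and give a different problem. Theorem 2 uses unbounded $\kappa$, and Theorem 3 uses unbounded $\Delta$. We do not determine the threshold when both are bounded, or as a function of $n$.

## D Proof of Theorem 1

Assume $\mathrm{LP}>0$, since otherwise $\{r\}$ is optimal.

**Exact rounding.** For $0\le t<y_r$ let $U_t=\{v:y_v>t\}$. Then
$$\int e(U_t)\,dt\ge\mathrm{LP},\qquad\int m(U_t)\,dt\le1.$$
A set of zero mass has zero energy, so one of the at most $n$ level sets has $RQ(U_t)\ge\mathrm{LP}$. If $\Delta=1$, the constraints of (2) make every level set admissible. This proves (a).

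**Balanced features.** Delete the parent constraints from (2). The same argument finds a set $S\ni r$ with $RQ(S)\ge\mathrm{OPT}$. Add one parent for each node of $S\cap\mathcal V_2$. The result is admissible, its energy has not decreased, and its mass is at most $(1+\kappa)m(S)$. This proves (c).

**Expected mass.** For (b), integrate over scales with the measure $ds/s^2$, and put $K=1+\ln(\Delta/\gamma)$. Nodes with $y_v=0$ are never selected. For any other $p\in\mathcal V_1$,
$$\int_0^\infty\mathbb P(p\in S_s)\frac{ds}{s^2}\le\int_{\gamma/(\Delta y_p)}^\infty\min(1,sy_p)\frac{ds}{s^2}=Ky_p.$$
A node $v\in\mathcal V_2\cup\{r\}$ appears only when $s\ge\gamma/y_v$, so its integral is at most $y_v/\gamma\le Ky_v$. Therefore
$$\int_0^\infty\mathbb E\,m(S_s)\frac{ds}{s^2}\le K.\tag{4}$$

**Expected energy.** Every node with $sy_v\ge\gamma$ satisfies
$$\mathbb P(v\in S_s)\ge1-e^{-(sy_v-\gamma)}.$$
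This is immediate for the root and for $\mathcal V_1$. For $v\in\mathcal V_2$, the parents excluded in step 2 contribute at most $\gamma$ to $\sum_{p\in P(v)}sy_p\ge sy_v$. Every other parent is missed with probability at most $e^{-sy_p}$, which gives the bound.

The events $\{v\in S_s\}$ are increasing in the independent choices of step 2. Such events are positively correlated (Harris, 1960). Thus, whenever $sz_{uv}\ge\gamma$,
$$\mathbb P(u,v\in S_s)\ge\big(1-e^{-(sz_{uv}-\gamma)}\big)^2.$$
Substituting $t=sz_{uv}-\gamma$ and summing over edges gives
$$\int_0^\infty\mathbb E\,e(S_s)\frac{ds}{s^2}\ge J\cdot\mathrm{LP},\qquad J=\int_0^\infty\frac{(1-e^{-t})^2}{(t+\gamma)^2}\,dt.\tag{5}$$
By (3),
$$0\le\ln4-J\le\int_0^\infty\min(1,t^{-2})\frac{2\gamma}{t+\gamma}\,dt\le2\gamma\ln(1+1/\gamma)+\gamma.$$

**Derandomization.** The sets $S_s$ can be coupled to increase with $s$. Rounding $s$ up to a power of $1+\gamma$ therefore preserves (5) and multiplies the bound in (4) by at most $1+\gamma$. Hence the best grid scale has
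$$\lambda:=\frac{\mathbb E\,e(S_s)}{\mathbb E\,m(S_s)}\ge\frac{J\cdot\mathrm{LP}}{(1+\gamma)K}.$$
The law of $S_s$ changes only between $\gamma/y_r$ and $1/y_{\min}$, where $y_{\min}$ is the least positive coordinate of $y$. We may take $y$ of polynomial bit length, so only polynomially many scales need checking.

At the best scale, $e(S_s)-\lambda m(S_s)/(1+\gamma)$ has positive expectation. Its conditional expectations can be computed exactly: by inclusion–exclusion, each term reduces to probabilities of missing a given set of first-hop nodes, and these are products. Fixing the choices one at a time gives a set on which the expression is positive. This set is admissible and has positive mass. The ratio is at most
$$\frac{(1+\gamma)^2K}{J}=\log_4\Delta+O(\log\log\Delta).\qquad\square$$

## E Proof of Theorem 2

We pass through an intermediate problem. A *pair-cover instance* has:

- disjoint sets of left and right *connectors*, with costs $c_p>0$;
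- a fixed cost $c_0>0$;
- a list of *tests* $(A_t,B_t,w_t)$, where $A_t$ and $B_t$ are nonempty sets of left and right connectors, respectively, and $w_t>0$.

All numbers are rational. For sets $F,G$ of left and right connectors, let $w(F,G)$ be the total weight of the tests for which $F$ meets $A_t$ and $G$ meets $B_t$. Define
$$\mathrm{val}=\max_{F,G}\frac{w(F,G)}{c_0+c(F)+c(G)}.$$
The *width* is the largest size of any $A_t$ or $B_t$. Put $w_{\rm tot}=\sum_tw_t$.

### E.1 Embedding into a Scalar Signal

**Lemma 2.** *Given a pair-cover instance and a rational $\gamma\in(0,1)$, one can construct a number $\lambda>0$ and a rooted graph with positive scalar features, whose codegree is the width, such that*
$$\frac{\mathrm{val}}{(1+\gamma)^2}\le\frac{\mathrm{OPT}}\lambda\le(1+\gamma)\,\mathrm{val}+\gamma.$$
*The time is polynomial in the input length, $1/\gamma$ and $w_{\rm tot}/c_0$.*

A heavy node forces large energies on its edges to light nodes. The construction replicates twice so that these unwanted energies become negligible.

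*Proof.* Let $M$ be the number of connectors plus the number of tests. Set
$$\theta=\frac{\gamma c_0}{5w_{\rm tot}},\qquad N=\Big\lceil\frac{2M}{\theta\gamma}\Big\rceil,\qquad\lambda=\theta N^2.$$
For $a>0$, let $\mathrm{sq}(a)$ be a positive rational whose square lies in $[a,(1+\gamma)a]$.

**Construction.** The root has feature $\mathrm{sq}(Nc_0)$. For each connector $p$ and each $j\in[N]$, it has a neighbor $(p,j)$ with feature $\mathrm{sq}(c_p)$. For each test $t$ and each $j\in[N]$, add:

- $N$ left nodes with feature $2\,\mathrm{sq}(\theta w_t/N)$, each adjacent to $A_t\times\{j\}$;
- $N$ right nodes with feature $\mathrm{sq}(\theta w_t/N)$, each adjacent to $B_t\times\{j\}$.

Join all $N^2$ left nodes of $t$ to all $N^2$ right nodes of $t$. Each such *main edge* has energy between $\theta w_t/N$ and $(1+\gamma)\theta w_t/N$. The total mass of $\mathcal V_2$ is at most $(1+\gamma)5N\theta w_{\rm tot}=(1+\gamma)\gamma Nc_0$.

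**Lower bound.** Take an optimal pair $F,G$. Select the root, all copies of $F\cup G$, and every second-hop node with a selected parent. The energy is at least $\theta N^3w(F,G)$. The mass is at most $(1+\gamma)^2N(c_0+c(F)+c(G))$. This gives the first inequality.

**Upper bound.** Let $S$ be admissible, and let $F_j,G_j$ be the connectors that it selects in copy $j$. Its main edges have energy at most
$$(1+\gamma)\theta N\sum_{j,j'}w(F_j,G_{j'})\le(1+\gamma)\theta N^2\,\mathrm{val}\cdot\Big(Nc_0+\sum_j\big(c(F_j)+c(G_j)\big)\Big).$$
The last factor is at most $m(S)$. The remaining edges form a graph of maximum degree at most $NM$. By (1), their energy inside $S$ is at most $2NM\,m(S)\le\gamma\lambda\,m(S)$. $\square$

### E.2 Codegree Two

Let $(V,E)$ be a Vertex Cover instance with $E\ne\emptyset$, and put $C=|V||E|$. The left connectors are the vertices, each of cost one. There is one right connector $\star$, and $c_\star=c_0=C/2$. Every edge $uv$ gives the test $(\{u,v\},\{\star\},1)$.

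A solution that misses a test has value at most $(|E|-1)/C<|E|/(C+|V|)$. Hence $\mathrm{val}=|E|/(C+k)$, where $k$ is the minimum size of a vertex cover. These possible values are at most one and are separated by inverse-polynomial gaps. With an inverse-polynomial $\gamma$, Lemma 2 recovers $k$ from $\mathrm{OPT}$. This proves (a).

### E.3 The Sharp Gap

**Parameters.** Fix a small rational $\gamma\in(0,1/2)$, and then a large $\Delta$. Set
$$\rho=1-\gamma,\quad q=\lceil\Delta/\gamma\rceil,\quad c_0=\frac\gamma q,\quad k_0=\Big\lceil2\Big(\frac{4\ln\Delta}\gamma\Big)^{2/\gamma}\Big\rceil,\quad k_1=\lfloor\Delta/2\rfloor.$$
For large $\Delta$ we have $8/\gamma\le k_0<k_1$ and $\ln(k_1/k_0)=\ln\Delta-O_\gamma(\ln\ln\Delta)$.

Take $D,\tau$ from Fact 2 with $\zeta=c_0/(8\ln\Delta)$. Finally, take a game from Fact 1 with
$$\delta\le\min\{\gamma,\ c_0\tau^2/(2D^2)\}.$$

**Connectors.** The left connectors are the pairs $(u,\boldsymbol a)$ with $\boldsymbol a\in[q]^{2R}$. The right connectors are the pairs $(v,\boldsymbol b)$ with $\boldsymbol b\in[q]^R$. The marginal probability of each game vertex is split equally among its connectors as their cost. Vertices of probability zero are discarded.

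**Tests.** A *block* for a constraint $(u,v,\pi)$ is drawn as follows.

1. Choose $\boldsymbol a\in[q]^{2R}$ uniformly. Obtain $\boldsymbol a'$ by swapping the two entries in every fiber of $\pi$.
2. Let $b_j$ and $b'_j$ be the first and second entries of $\boldsymbol a$ in the fiber over $j$.
3. Independently keep each entry of $\boldsymbol b$ and $\boldsymbol b'$ with probability $\rho$, and otherwise resample it uniformly.

The block has left connectors $(u,\boldsymbol a),(u,\boldsymbol a')$ and right connectors $(v,\boldsymbol b),(v,\boldsymbol b')$.

For each integer $k\in[k_0,k_1]$, draw one constraint and $k$ independent blocks for it. Their left connectors form $A_t$, and their right connectors form $B_t$. List every outcome as a test, with weight $k^{-2}$ times its probability. The width is at most $\Delta$, we have $w_{\rm tot}\le1$, and there are constantly many tests per constraint.

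Given $F,G$ and a constraint, let $H_k$ be the probability that $F$ meets $A_t$ and $G$ meets $B_t$ in a test with $k$ blocks. Taking expectation over the constraint,
$$w(F,G)=\mathbb E\,\Phi,\qquad\Phi=\sum_{k=k_0}^{k_1}\frac{H_k}{k^2}.$$

**Completeness.** Suppose a labeling satisfies constraints of total probability at least $1-\delta$. Select each connector whose entry at its vertex's label equals $1$. Then $c(F)=c(G)=1/q$.

Consider a satisfied constraint with labels $i$ and $j=\pi(i)$. In each block, $a_i$ and $a'_i$ are the two entries in the fiber over $j$. If either equals $1$ and is kept in step 3, both sides are hit. There are $2k$ independent chances for this, so
$$H_k\ge1-(1-\rho/q)^{2k}\ge\frac{2k\rho}q\Big(1-\frac kq\Big)\ge\frac{2k(1-\gamma)^2}q.$$
Summing over $k$ and dividing by the total cost $(2+\gamma)/q$ gives
$$\mathrm{val}\ge(1-\gamma)^4\ln(k_1/k_0).\tag{6}$$

**Soundness: influential constraints.** Suppose the game has value at most $\delta$, and fix any $F,G$. Let $f_u,g_v$ be their indicator functions at $u,v$. For a constraint put $\alpha=\mathbb Ef_u$ and $\beta=\mathbb Eg_v$. Then $c(F)+c(G)=\mathbb E(\alpha+\beta)$.

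Call a constraint *influential* if some $i$ has both $I_i^{\le D}(f_u)\ge\tau$ and $I_{\pi(i)}^{\le D}(g_v)\ge\tau$. Each vertex has at most $D/\tau$ coordinates of influence at least $\tau$. Label it by a uniformly random such coordinate, if one exists. This satisfies each influential constraint with probability at least $(\tau/D)^2$. Influential constraints therefore have total probability at most $\delta D^2/\tau^2\le c_0/2$.

Every constraint satisfies $\Phi\le\sum_{k\ge k_0}k^{-2}\le2/k_0\le1$. So influential constraints contribute at most $c_0/2$ to $w(F,G)$. The same bound gives $\Phi\le\alpha+\beta$ whenever $\alpha+\beta\ge2/k_0$.

It remains to treat a non-influential constraint with $\alpha+\beta<2/k_0$.

**Soundness: one block.** Let $h_L$, $h_R$ and $h$ be the probabilities that a block is hit on the left, on the right, and on both sides. All four strings are uniform, so $h_L\le2\alpha$ and $h_R\le2\beta$.

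Take one left string and one right string of the block. The right string is a noisy copy of the left string restricted to one coordinate per fiber. Let $\bar g$ be $g_v$ composed with this restriction. It has mean $\beta$, and $I_i^{\le D}(\bar g)\le I_{\pi(i)}^{\le D}(g_v)$. Both connectors are selected with probability $\langle f_u,T_\rho\bar g\rangle$.

Applying Fact 2 to the four pairs of strings gives
$$h\le4(\alpha\beta)^{1/(2-\gamma)}+4\zeta\le4(\alpha+\beta)^{1+\gamma/2}+4\zeta\le\frac{\gamma(\alpha+\beta)+c_0/2}{\ln\Delta}.\tag{7}$$
The last step uses $\alpha+\beta<2/k_0$ and the definitions of $k_0$ and $\zeta$.

**Soundness: all scales.** The blocks are independent, so
$$H_k=1-(1-h_L)^k-(1-h_R)^k+(1-h_L-h_R+h)^k.$$
We have $1-h_L-h_R+h\le(1-h_L)(1-h_R)+h$. Since $x^k$ is increasing and $k$-Lipschitz on $[0,1]$, it follows that
$$H_k\le\big(1-(1-h_L)^k\big)\big(1-(1-h_R)^k\big)+kh.$$

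Both $h_L$ and $h_R$ are at most $4/k_0\le\gamma/2$, and $1-x\ge e^{-(1+\gamma)x}$ on $[0,\gamma/2]$. Put $\sigma=(1+\gamma)(\alpha+\beta)$. The AM–GM inequality and the concavity of $1-e^{-x}$ give
$$H_k\le\big(1-e^{-2(1+\gamma)\alpha k}\big)\big(1-e^{-2(1+\gamma)\beta k}\big)+kh\le(1-e^{-\sigma k})^2+kh.$$
The function $(1-e^{-\sigma t})^2/t^2$ is nonincreasing, and $\sum_{k=k_0}^{k_1}1/k\le\ln\Delta$. By (3) and (7),
$$\Phi\le\sigma\ln4+h\ln\Delta\le(1+2\gamma)(\ln4)(\alpha+\beta)+c_0/2.$$

Averaging over all constraints yields
$$w(F,G)\le(1+2\gamma)(\ln4)\big(c(F)+c(G)\big)+c_0.$$
Therefore
$$\mathrm{val}\le(1+2\gamma)\ln4.\tag{8}$$

**The gap.** Apply Lemma 2, which takes polynomial time because $w_{\rm tot}/c_0$ is bounded by a constant. By (6) and (8), the bounds on $\mathrm{OPT}/\lambda$ in the two cases differ by a factor of at least
$$\frac{(1-\gamma)^4\ln(k_1/k_0)}{(1+\gamma)^2\big((1+\gamma)(1+2\gamma)\ln4+\gamma\big)}.$$
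This exceeds $(1-\varepsilon)\log_4\Delta$ when $\gamma$ is small enough and $\Delta$ is large enough. This proves (b). $\square$

## F Proof of Theorem 3

After halving $\varepsilon$ and slightly decreasing $\kappa$ if necessary, we may assume $\kappa=\xi^2$ for a rational $\xi\ge1$. Suppose a polynomial-time algorithm has ratio $1+\kappa-\varepsilon\ge1$. We use it to decide SAT.

**A hierarchy of instances.** Choose a rational $\gamma\in(0,1/4)$ such that
$$\frac{1-4\gamma}{1+\kappa-\varepsilon}>\frac{(1+\gamma)^2}{1+\kappa}+2\gamma,\tag{9}$$
and put $L=\lceil\kappa/\gamma\rceil$. For $\ell=1,\dots,L$ in turn, define
$$M_\ell=1+\frac2\gamma\sum_{j<\ell}\frac1{\delta_j},\qquad\eta_\ell=\frac{\gamma^2}{80M_\ell^2},$$
and let $\delta_\ell$ be the constant that the hypothesis provides for $\eta_\ell$.

Reduce the given formula to $L$ expansion instances $\boldsymbol W_\ell$ with these parameters. They are all Yes instances or all No instances. Let $\boldsymbol W_\ell$ have $n_\ell$ vertices, and put $s_\ell=\delta_\ell n_\ell$. We may assume $s_\ell\ge2$, since otherwise that instance has constant size.

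In the No case,
$$f^\top\boldsymbol W_\ell\,g\le9\eta_\ell s_\ell\quad\text{for all }f,g\in[0,1]^{n_\ell}\text{ with }\|f\|_1,\|g\|_1\le s_\ell.\tag{10}$$
Indeed, by bilinearity it suffices to consider indicators of sets of size at most $s_\ell$. Split each set into three parts of size at most $\lfloor s_\ell/2\rfloor$. Each of the nine pairs of parts lies in a common set of size $s_\ell$, and so contributes at most $\eta_\ell s_\ell$.

**Unweighted graphs on a common scale.** Let $\bar n=\max_\ell n_\ell$ and $\Pi=\prod_\ell s_\ell$. Let $Q$ be the least power of two exceeding $(2\bar n\Pi/\eta_L)^2+2L/\gamma$. Put $D=Q^3$ and $\Lambda=D\Pi$. Choose $Z_\ell\subseteq\mathbb F_Q^4$ of size $\Lambda/s_\ell$, which lies between $D$ and $Q^4$.

Define a bipartite graph $\mathcal H_\ell$ on $[n_\ell]\times Z_\ell\times\{+,-\}$. It has $2\Lambda/\delta_\ell$ nodes. For each $i,j$, choose $J_{ij}\subseteq\mathbb F_Q$ of size $\lfloor QD(\boldsymbol W_\ell)_{ij}/|Z_\ell|\rfloor$. Join $(i,\boldsymbol a,+)$ to $(j,\boldsymbol b,-)$ when $\langle\boldsymbol a,\boldsymbol b\rangle\in J_{ij}$.

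For $A,B\subseteq Z_\ell$, the number of pairs in $A\times B$ with inner product in $J_{ij}$ differs from $|J_{ij}||A||B|/Q$ by at most $Q^{5/2}\sqrt{|A||B|}$. To see this, expand the indicator of $J_{ij}$ in additive characters. The absolute values of its coefficients sum to at most $\sqrt Q$, by Parseval's identity and Cauchy–Schwarz. For each nontrivial character $\chi$, the matrix $\chi(\langle\boldsymbol a,\boldsymbol b\rangle)$ on $\mathbb F_Q^4$ has orthogonal rows and operator norm $Q^2$.

For a node set $C$ of $\mathcal H_\ell$, let $\psi(C)$ be $2/D$ times its number of induced edges. Let $f_i$ and $g_i$ be the fractions of $\{i\}\times Z_\ell$ that $C$ contains on the two sides. Then $|C|=|Z_\ell|(\|f\|_1+\|g\|_1)$. Summing the discrepancy and the rounding error over $i,j$ gives
$$\big|\psi(C)-2|Z_\ell|\,f^\top\boldsymbol W_\ell\,g\big|\le2\Big(\frac{\bar n}{2\sqrt Q}+\frac{\bar n\Pi}Q\Big)|C|\le2\eta_\ell|C|.\tag{11}$$

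This has three consequences.

**(i)** *Every $C$ has $\psi(C)\le(1+\gamma)|C|$.* This follows from $f^\top\boldsymbol W_\ell\,g\le(\|f\|_1+\|g\|_1)/2$.

**(ii)** *In the Yes case, some set $C_\ell^*$ of size $2\Lambda$ has $\psi(C_\ell^*\setminus Y)\ge2\Lambda(1-2\gamma)$ whenever $|Y|\le\gamma\Lambda$.* Take all nodes over the promised set $T$. Deleting $Y$ decreases $f^\top\boldsymbol W_\ell\,g$ by at most $|Y|/|Z_\ell|$. So (11) gives the lower bound $2\Lambda(1-3\eta_\ell-\gamma)$, which suffices.

**(iii)** *In the No case, $|C|\le2M_\ell\Lambda$ implies $\psi(C)<\gamma^2\Lambda$.* Apply (10) to $f/(2M_\ell)$ and $g/(2M_\ell)$. Then (11) gives
$$\psi(C)\le(72M_\ell^2+4M_\ell)\eta_\ell\Lambda<\gamma^2\Lambda.$$

**The rooted graph.** The second hop is the disjoint union of $\mathcal H_1,\dots,\mathcal H_L$, with feature $+1$ or $-1$ according to the side. For each tuple consisting of one node from every $\mathcal H_\ell$, create a parent adjacent to those $L$ nodes and to the root. The root and all parents have feature $\xi$. The features are $\kappa$-balanced, and the graph has polynomial size because $L$ is constant.

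Let an admissible set $S$ contain $t$ parents and meet $\mathcal H_\ell$ in $C_\ell$. Each parent has only one neighbor in each $\mathcal H_\ell$, so
$$t\ge\max_\ell|C_\ell|,\qquad m(S)=\kappa(t+1)+\sum_\ell|C_\ell|.$$
The edges at each parent have total energy at most $4\kappa L$, and $2L/D\le\gamma$. Hence
$$\frac{\sum_\ell\psi(C_\ell)}{m(S)}\le\frac{RQ(S)}{2D}\le\frac{\sum_\ell\psi(C_\ell)}{m(S)}+\gamma.\tag{12}$$

**Shared parents in the Yes case.** Suppose sets $Y_\ell$ of size at most $\gamma\Lambda$ have been deleted from the graphs $\mathcal H_\ell$. The sets $C_\ell^*$ all have size $2\Lambda$, so $2\Lambda$ parents cover them all. Select these parents, the root, and the sets $C_\ell^*\setminus Y_\ell$. By (ii) and (12), the remaining graph has
$$\frac{\mathrm{OPT}}{2D}\ge\frac{2\Lambda L(1-2\gamma)}{2\Lambda L+\kappa(2\Lambda+1)}\ge\frac{1-2\gamma}{1+2\gamma}\ge1-4\gamma.\tag{13}$$

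**Extracting a small dense set.** Call $C_\ell$ a *witness* if $0<|C_\ell|\le M_\ell\Lambda$ and $\psi(C_\ell)\ge\gamma|C_\ell|$. We claim that an admissible set with no witness satisfies
$$\frac{RQ(S)}{2D}\le\frac{(1+\gamma)^2}{1+\kappa}+2\gamma.\tag{14}$$

If $|C_\ell|\le M_\ell\Lambda$ for all $\ell$, then (12) gives the bound $2\gamma$. Otherwise, let $k$ be the largest index with $|C_k|>M_k\Lambda$. The definition of $M_k$ gives
$$\sum_{\ell<k}|C_\ell|\le\sum_{\ell<k}\frac{2\Lambda}{\delta_\ell}\le\gamma|C_k|.$$
Using (i) for $\ell\le k$ and the absence of witnesses for $\ell>k$, we obtain
$$\sum_\ell\psi(C_\ell)\le(1+\gamma)^2|C_k|+\gamma\,m(S).$$
Since $m(S)\ge(1+\kappa)|C_k|$, (14) follows from (12).

**Deciding the formula.** Start with every $Y_\ell$ empty, and repeat the following steps.

1. Run the assumed algorithm on the graph with the sets $Y_\ell$ deleted.
2. If its output has no witness, reject. Otherwise add one witness $C_\ell$ to $Y_\ell$.
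3. If $|Y_\ell|>\gamma\Lambda$, accept.

Every round that continues deletes a node, so the procedure takes polynomial time. In the Yes case, (9), (13) and (14) force a witness in every round, so the procedure accepts.

Conversely, suppose it accepts at index $\ell$. Then $\gamma\Lambda<|Y_\ell|\le(\gamma+M_\ell)\Lambda\le2M_\ell\Lambda$. Since $Y_\ell$ is a disjoint union of witnesses,
$$\psi(Y_\ell)\ge\gamma|Y_\ell|>\gamma^2\Lambda.$$
By (iii), this cannot happen in the No case. The procedure therefore decides SAT, contradicting $\mathrm P\ne\mathrm{NP}$. When $\kappa=1$ we have $\xi=1$, so all features lie in $\{-1,+1\}$. $\square$
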